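\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\HT}{P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Efficient active learning of sparse halfspaces\\ without log-concavity or moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PAC active learning of $t$-sparse homogeneous halfspaces in $\R^d$ from noisy labels. Known polynomial-time algorithms with label complexity $t\cdot\polylog(d,\frac1\epsilon)$ need a light-tailed unlabeled distribution, usually an isotropic log-concave one. We show that a single property suffices: two halfspaces disagree with probability proportional to their angle, up to constant factors and an additive error of a small multiple of $\epsilon$. No density, moment or tail bound is required. Under this condition our algorithm runs in polynomial time and queries $O(t\ln\frac{d}{t\epsilon})$ labels at constant confidence, which is optimal. It tolerates adversarial noise of rate $\Omega(\epsilon)$ together with bounded noise of any fixed rate $\eta<\frac12$, and for small $\epsilon$ its dependence on $\eta$ is the optimal $(1-2\eta)^{-2}$. The condition holds for $s$-concave and many other heavy-tailed distributions, so the result answers the $s$-concave case of a question of Zhang (2018).
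\end{abstract}

\section{Introduction}

An active learner receives unlabeled examples and chooses which of them to have labeled. Its label complexity is the number of labels it needs to reach excess error $\epsilon$. When the target is a halfspace in $\R^d$ that depends on only $t\ll d$ features, one wants a learner that runs in polynomial time and is \emph{attribute efficient}, paying only logarithmically for the irrelevant features.

\citet{Z18} gave the first such learner whose label complexity is also polylogarithmic in $\frac1\epsilon$. His main theorem assumes that the unlabeled distribution is isotropic log-concave, and that the labels suffer either adversarial noise of rate $\mu_1\epsilon$ or bounded noise of rate $\mu_2$, for small constants $\mu_1,\mu_2$. It bounds the number of labels by $O(t(\ln d+\ln\frac1\epsilon)^3\ln\frac1\epsilon)$. Later papers handle stronger noise \citep{ZSA20,SZ21,ZL21}, but they keep the assumption of sub-exponential tails and lose several logarithmic factors. Zhang asked for attribute efficient algorithms under broader families, naming $s$-concave distributions among them. \citet{SZ21} asked about heavy tails in general.

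One consequence of isotropic log-concavity is that, for a numerical constant $\kappa$,
\begin{equation}\label{eq:angle}
\theta(w,w')/\kappa\;\le\;\P\big(\sign(w\cdot x)\ne\sign(w'\cdot x)\big)\;\le\;\kappa\,\theta(w,w')
\end{equation}
for all nonzero $w,w'$, where $\theta$ denotes the angle \citep{BL13}. Zhang uses \eqref{eq:angle} to pass between angles and error rates. His analysis also needs bounds on the mass of a band around a hyperplane, on the disagreement outside the band, on second moments inside it, and on the tail of $\|x\|_\infty$.

We prove that \eqref{eq:angle} alone is enough, even if it holds only up to an additive error. For constant $\kappa$, our polynomial-time algorithm reaches excess error $\epsilon$ with probability $1-\delta$ using
\begin{enumerate}
\item $O\big(t\ln\frac{d}{t\epsilon\delta}\big)$ labels under adversarial noise of rate $\Omega(\epsilon)$;
\item $O\big(\frac{t}{(1-2\eta)^2}\ln\frac{d}{t\epsilon\delta}\big)$ labels under $\eta$-bounded noise, for every $\eta<\frac12$ and $\epsilon\le\frac12-\eta$.
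\end{enumerate}
Both bounds follow from Theorem~\ref{thm:main}, which allows the two kinds of noise at once. Thus Zhang's distributional hypothesis is replaced by one of its consequences, and his four logarithmic factors by one. For constant $\delta$ and small $\epsilon$, the bounds are optimal under \emph{every} distribution satisfying \eqref{eq:angle} (Proposition~\ref{prop:lower}). The cost is in unlabeled data: we use a number of unlabeled examples polynomial in $d$, whereas Zhang's algorithm uses a number polylogarithmic in $d$.

The proof has two parts. First, we replace the usual band by a query region computed from unlabeled data. Inequality \eqref{eq:angle} is a two-sided tail estimate for the projective coordinates $x/|w\cdot x|$. We remove outliers in these coordinates at two strengths, and query the points that only the stronger removal discards. One label then gives a random vector with bounded second moments that is correlated with the target. Second, we give an optimization method that needs only these two properties. It keeps its weights from one scale to the next, so that the cost $t\ln\frac dt$ of finding the support is paid only once.

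\section{Related work}

\paragraph{Attribute efficient active learning of halfspaces.}
Under isotropic log-concave distributions, \citet{ABHZ16} obtained label bounds polynomial in $\frac1\epsilon$, and \citet{Z18} made them polylogarithmic. \citet{ZSA20} allowed every $\eta<\frac12$, at the cost of a factor $(1-2\eta)^{-4}$. \citet{ZL21} obtained the factor $(1-2\eta)^{-2}$, for distributions with sub-exponential tails whose planar marginals have densities bounded above, and bounded below near the origin. \citet{S21} treated adversarial noise online. \citet{SZ21} treated malicious noise and recorded the lower bound $\Omega(t\ln\frac{d}{t\epsilon})$. Table~\ref{tab:comp} compares these results with ours.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Unlabeled distribution & Noise & Labels\\
\midrule
\citet{Z18} & isotropic log-concave & adversarial, or small $\eta$ & $t\ln^3\frac d\epsilon\,\ln\frac1\epsilon$\\
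\citet{ZSA20} & isotropic log-concave & any $\eta<\frac12$ & $t\beta^{-4}\polylog$\\
\citet{ZL21} & density and tail bounds & any $\eta<\frac12$ & $t\beta^{-2}\polylog$\\
\citet{S21} & isotropic log-concave & adversarial & $t\polylog$\\
\citet{SZ21} & isotropic log-concave & malicious & $\tilde O(t\ln^4\frac d\epsilon)$\\
This paper & any satisfying \eqref{eq:angle} & adversarial and any $\eta<\frac12$ & $t\beta^{-2}\ln\frac{d}{t\epsilon}$\\
\bottomrule
\end{tabular}
\caption{Polynomial-time active learners for $t$-sparse halfspaces, with $\beta=1-2\eta$, $\epsilon\le\beta/2$, and constant $\kappa,\delta$. For fixed $\eta$, the adversarial and malicious noise rates are $\Omega(\epsilon)$.}
\label{tab:comp}
\end{table}

\paragraph{Heavy tails and one-bit compressed sensing.}
\citet{BZ17} extended margin-based active learning to isotropic $s$-concave distributions with $s\ge-\frac1{2d+3}$. \citet{DKTZ20a,DKTZ20b} gave passive learners under conditions on planar densities that permit heavy tails. \citet{Sh26} studies which laws of $x/\|x\|$ allow polylogarithmic label complexity when running time is ignored. These results do not use sparsity, and their label bounds are at least linear in $d$. In one-bit compressed sensing, \citet{DM21} handle heavy-tailed measurements by adding random thresholds, and \citet{BFNPW17} obtain exponential error decay by choosing thresholds adaptively. A PAC learner has no control over thresholds.

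\paragraph{Techniques we build on.}
Soft outlier removal inside a band is due to \citet{ABL17}. Choosing a query region by convex optimization over unlabeled data is due to \citet{ZC14}. Lemma~\ref{lem:filter} is a quantitative factorization statement of Nikishin--Maurey type \citep{M74}; its proof by duality and Gaussian rounding follows \citet{DL22} and \citet{HLZ20}. Running an online learner on vectors $yx$ sampled near its current hyperplane is the approach of \citet{ZSA20} and \citet{ZL21}. Shrinking neighborhoods of hard-thresholded centers come from \citet{Z18}. We also use exponential weights with a sparsity prior \citep{DT12}, entropic projection \citep{HW01}, truncation in the style of \citet{C12}, and the metric median \citep{HS16}. Our rule for combining experts is a spherical analogue of the tilted average in MetaGrad \citep{EK16}.

\section{Preliminaries}

Let $D$ be a distribution on $\R^d\times\{-1,+1\}$ with marginal $D_X$. The learner can draw examples $x$ from $D_X$ and can request, for any of them, a label drawn from $D_{Y|X=x}$. We write $h_w(x)=\sign(w\cdot x)$, with $\sign(0)=1$, and $\err(h)=\P_D(h(x)\ne y)$. Running time counts operations on real numbers, including elementary functions.

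The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The map $\HT_t$ keeps the $t$ entries of largest magnitude and zeroes the rest, so $\HT_t(v)$ is a nearest $t$-sparse vector to $v$. When a unit vector $w$ is understood, $v_\perp=v-(v\cdot w)w$. For unit vectors put $\sigma(w,w')=\sin\theta(w,w')$. This equals $\|ww^\top-w'w'^\top\|$, so it satisfies the triangle inequality. Averages over a finite sample $S$ are written $\P_S$ and $\E_S$.

\begin{definition}\label{def:reg}
Let $\kappa\ge1$ and $\nu\ge0$. A distribution on $\R^d$ is \emph{$(\kappa,\nu)$-regular} if for all nonzero $w,w'$,
\[\theta(w,w')/\kappa-\nu\;\le\;\P\big(h_w(x)\ne h_{w'}(x)\big)\;\le\;\kappa\,\theta(w,w')+\nu .\]
\end{definition}

Every rotation-invariant distribution with no atom at $0$ is $(\pi,0)$-regular. Regularity is preserved by mixtures, and by multiplying $x$ by a positive scalar that may depend on $x$. A perturbation of size $\nu'$ in total variation adds at most $\nu'$ to $\nu$. Appendix~\ref{app:aux} verifies the following further examples.

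\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] Suppose every two-dimensional marginal has a density $f$ with $F_-(\|z\|)\le f(z)\le F_+(\|z\|)$, where $2\int_0^\infty rF_-(r)\,dr\ge1/\kappa$ and $2\int_0^\infty rF_+(r)\,dr\le\kappa$. Then the distribution is $(\kappa,0)$-regular.
\item[(b)] Isotropic distributions with an $s$-concave density, $s\ge-\frac1{d+3}$, are $(\kappa,0)$-regular for a numerical constant $\kappa$.
\item[(c)] Let $x$ be $(\kappa,\nu)$-regular. Let $A$ be an independent random symmetric positive definite matrix with $\E A^2\preceq MI$ and $\E A^{-2}\preceq MI$. Then $Ax$ is $(M\kappa,\nu)$-regular.
\end{enumerate}
\end{proposition}

For $s<0$, a density $f$ is $s$-concave if $f^s$ is convex; the case $s=0$ is log-concavity. Part (a) allows tails so heavy that $\E|w\cdot x|=\infty$ for all $w\ne0$. Part (c), with Gaussian $x$ and diagonal $A$, covers independent Student coordinates with three degrees of freedom.

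\begin{definition}\label{def:noise}
$D$ satisfies the \emph{$t$-sparse $(\eta,\nu)$-noise} condition if there is a $t$-sparse unit vector $u$ such that $\eta(x)=\P(y\ne h_u(x)\mid x)$ obeys $\E(\eta(x)-\eta)_+\le\nu$.
\end{definition}

The cases $\eta=0$ and $\nu=0$ are the $\nu$-adversarial and $\eta$-bounded noise conditions of \citet{Z18}. Throughout, $\beta=1-2\eta$. With $b(x)=1-2\min(\eta(x),\eta)$ and $\omega(x)=(\eta(x)-\eta)_+$, we have
\begin{equation}\label{eq:noise}
\E[y\mid x]=\big(b(x)-2\omega(x)\big)h_u(x),\qquad \beta\le b\le1,\quad 0\le\omega\le1,\quad\E\,\omega\le\nu .
\end{equation}

\section{Algorithm}

Algorithm~\ref{alg:main} runs for $T$ rounds, divided into $4L$ epochs of $n_0$ rounds each. In each round it chooses a unit vector $w$ and calls Algorithm~\ref{alg:query}, which requests at most one label. Appendix~\ref{app:params} lists all parameters. For constant $\kappa$, the target radius $\alpha=2^{-L}$ has order $\epsilon$, the signal strength $\gamma$ and step size $\lambda$ have order $\beta$, and the resolution $\rho$ has order $\beta\epsilon$.

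\paragraph{Choosing a query.}
Given $w$ and an unlabeled pool $S$, put $\xi(x)=x_\perp/|w\cdot x|$, with $\xi(x)=0$ when $w\cdot x=0$. For $s>0$ and weights $p:S\to[0,1]$, define the convex function
\[\Phi_s(p)=\E_S[1-p]+s^2\,\big\|\E_S[p\,\xi\xi^\top]\big\| .\]
Minimizing $\Phi_s$ removes outliers of $\xi$, more aggressively as $s$ grows. We use two levels $s_1<\rho<s_2$. The points removed at level $s_2$ play the role of a band around the hyperplane. Excluding the points removed at level $s_1$ bounds the second moments.

\begin{algorithm}[t]
\caption{\textsc{Query}$(w,S)$}\label{alg:query}
\begin{algorithmic}[1]
\STATE For $l=1,2$, find $p_l:S\to[0,1]$ with $\Phi_{s_l}(p_l)\le10Ks_l$ (Lemma~\ref{lem:filter}). If this fails, return $0$.
\STATE Set $q=p_1(1-p_2)$. Pick each $x\in S$ with probability $q(x)/(Z|S|)$. With the remaining probability, return $0$.
\STATE Request the label $y$ of the chosen $x$, and return $G=\rho\,y\,\xi(x)$.
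\end{algorithmic}
\end{algorithm}

\paragraph{Experts.}
Let $\Gamma=[-1,1]\cap\frac{\rho}{\sqrt t}\mathbb Z$. An \emph{expert} $i$ consists of a weight $W_i$, a $t$-sparse center $c_i$ in the unit ball, a radius $r_i\in[\alpha,1]$, and a product distribution $\Pi_i=\bigotimes_{j=1}^d\Pi_{ij}$ on $\Gamma^d$. It represents the guess that $u$ is within about $r_i$ of $c_i$. We enforce this guess, and sparsity, through the penalty
\[f_i(a)=\|a-c_i\|^2/r_i^2+\|a\|_0/t .\]
The initial distribution $\Pi^0$ has identical factors. Each gives relative weight $1$ to $0$, and relative weight $\frac{t\rho}{2d}e^{-\sqrt t|a_j|}$ to each nonzero $a_j\in\Gamma$.

The learner does not know whether an epoch has made enough progress to halve the radius, nor which sign the new center should have. It therefore keeps all three possibilities. There are only $O(\ln\frac\kappa\epsilon)$ epochs, so the number of experts stays polynomial.

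All experts learn from the same label. With $m_i$ the mean of $\Pi_i$, define for unit $w$
\[R_i(w)=\sqrt{r_i^2+\|(m_i)_\perp\|^2},\qquad V(w)=\sum_iW_i\,\frac{(m_i)_\perp}{R_i(w)} .\]
The query is made at an approximate zero of $V$.

Finally, $\psi(z)=\max(-1,\min(1,z))$ is the clipping function. The \emph{median} $\med$ of a list of unit vectors is a member of the list that minimizes the radius of the smallest closed $\sigma$-ball around it containing more than half of the list.

\begin{algorithm}[t]
\caption{Active learning of sparse halfspaces under regular distributions}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE sparsity $t$, parameters $\kappa$ and $\eta$, target error $\epsilon$, failure probability $\delta$.
\STATE Draw unlabeled pools $S_1,\dots,S_T$ of size $N$. Start with one expert $(W,c,r,\Pi)=(1,0,1,\Pi^0)$.
\FOR{epochs $k=1,\dots,4L$}
\FOR{rounds $n=(k-1)n_0+1,\dots,kn_0$}
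\STATE \emph{Tilt.} For each $i$ with $\E_{\Pi_i}f_i>3$, multiply $\Pi_i$ by $e^{-\tau f_i}$ and normalize, choosing $\tau>0$ so that the new mean of $f_i$ lies in $[2,3]$. Compute all means $m_i$.
\STATE \emph{Query.} Find a unit vector $w_n$ with $\|V(w_n)\|\le\lambda$. Set $R_i\gets R_i(w_n)$ and $G\gets\textsc{Query}(w_n,S_n)$.
\STATE \emph{Update.} For all $i$, $j$ and $a_j\in\Gamma$, set
\[W_i\gets W_i\,e^{\psi(\lambda\,G\cdot m_i/R_i)},\qquad\Pi_{ij}(a_j)\gets\Pi_{ij}(a_j)\,e^{\psi(\lambda G_j(a_j-m_{ij})/R_i)} .\]
Normalize $(W_i)_i$ and each $\Pi_{ij}$ to have total mass one.
\ENDFOR
\STATE \emph{Split.} Let $z\gets\HT_t(\med(\text{the $w_n$ of epoch }k))$. Replace each expert $(W,c,r,\Pi)$ by the three experts $(\frac W3,c,r,\Pi)$ and $(\frac W3,\pm z,\max(\frac r2,\alpha),\Pi)$.
\ENDFOR
\STATE Let $z\gets\HT_t(\med(w_1,\dots,w_T))$. Draw and label $n_1$ fresh examples.
\RETURN the vector $\hat w\in\{z,-z\}$ that makes fewer mistakes on them.
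\end{algorithmic}
\end{algorithm}

\section{Performance guarantees}

\begin{theorem}\label{thm:main}
There is a numerical constant $\mu>0$ with the following property. Let $\kappa\ge1$, $\eta\in[0,\frac12)$, $\beta=1-2\eta$, $\epsilon\in(0,\frac\beta2]$, $\delta\in(0,\frac12)$, and $\nu\le\mu\beta^3\epsilon/\kappa^{14}$. Suppose that $D_X$ is $(\kappa,\nu)$-regular and that $D$ satisfies the $t$-sparse $(\eta,\nu)$-noise condition. Then Algorithm~\ref{alg:main} uses $\poly(d,\kappa,\frac1\epsilon,\ln\frac1\delta)$ time and unlabeled examples, and requests
\[O\Big(\frac{\kappa^8\,t}{(1-2\eta)^2}\,\ln\frac{\kappa d}{t\epsilon\delta}\Big)\]
labels. With probability at least $1-\delta$, its $t$-sparse output $\hat w$ satisfies
\[\P\big(h_{\hat w}(x)\ne h_u(x)\big)\le\epsilon\qquad\text{and}\qquad\err(h_{\hat w})-\inf_h\err(h)\le\epsilon .\]
\end{theorem}

A target error above $\beta/2$ can be replaced by $\beta/2$. This gives the following statement, which contains the main theorem of \citet{Z18}.

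\begin{corollary}\label{cor:main}
Suppose $D_X$ satisfies \eqref{eq:angle} with a numerical constant $\kappa$. For example, it may be isotropic log-concave, or isotropic $s$-concave with $s\ge-\frac1{d+3}$. For $\epsilon,\delta\in(0,\frac12)$, excess error $\epsilon$ is attained with probability $1-\delta$ in polynomial time, using
\begin{enumerate}
\item $O(t\ln\frac d{t\epsilon\delta})$ labels under $t$-sparse $\mu_1\epsilon$-adversarial noise, for a numerical constant $\mu_1>0$;
\item $O(\frac t{\beta^2}\ln\frac d{t\beta\epsilon\delta})$ labels under $t$-sparse $\eta$-bounded noise, for every $\eta<\frac12$.
\end{enumerate}
\end{corollary}

A standard packing argument \citep[compare][]{KMT93,SZ21}, given in Appendix~\ref{app:aux}, shows that the joint dependence on $t,d,\epsilon,\eta$ cannot be improved.

\begin{proposition}\label{prop:lower}
Fix any $(\kappa,0)$-regular $D_X$. Let $t\ge2$ and $\epsilon\le c\beta^2/\kappa^2$, for a small numerical constant $c$. An algorithm that attains excess error $\epsilon$ with probability $\frac12$ under $t$-sparse $\eta$-bounded noise needs $\Omega(\frac t{\beta^2}\ln\frac d{t\epsilon})$ labels.
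\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

Call a pool $S$ \emph{good} if its empirical distribution is $(K,\zeta)$-regular and $\E_S\,\omega\le\zeta$. Here $K=2\kappa$, and $\zeta\ge3\nu$ is set in Appendix~\ref{app:params}.

\begin{lemma}\label{lem:pool}
With probability at least $1-\delta/3$, all $T$ pools are good.
\end{lemma}

The next lemma, proved in Appendix~\ref{app:query}, turns regularity into moment bounds.

\begin{lemma}\label{lem:query}
If $S$ is good and $w$ is a unit vector, then $G=\textsc{Query}(w,S)$ satisfies
\[G\perp w,\qquad\E[GG^\top]\preceq I,\qquad\E[G\cdot u]\ge\gamma\,\sigma(w,u)-2\rho .\]
\end{lemma}

Appendix~\ref{app:opt} uses only these three properties to show that most iterates are accurate up to sign.

\begin{lemma}\label{lem:opt}
Condition on pools that are all good. With probability at least $1-\delta/3$, more than $T/2$ rounds satisfy $\sigma(w_n,u)\le\alpha/36$.
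\end{lemma}

The median converts such a majority into a sparse estimate. This lemma and Lemma~\ref{lem:pool} are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:med}
If more than half of a list of unit vectors satisfy $\sigma(\cdot,u)\le s$, then $z=\HT_t(\med)$ satisfies $\min(\|z-u\|,\|z+u\|)\le9s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:pool}, \ref{lem:opt} and~\ref{lem:med}, with probability at least $1-2\delta/3$ one of the final vectors $\pm z$, call it $z_+$, satisfies $\|z_+-u\|\le\alpha/4$. Then $\theta(z_+,u)\le\alpha/2$. Our parameters satisfy $\nu\le\alpha/2$ and $\alpha\le\epsilon/(4\kappa^2)\le\beta/(8\kappa^2)$, so regularity gives
\begin{equation}\label{eq:close}
\P(h_{z_+}\ne h_u)\le\kappa\alpha/2+\nu\le\kappa\alpha\le\min\Big(\frac\epsilon4,\frac\beta{8\kappa}\Big).
\end{equation}

Let $\Delta=\{x:h_{z_+}(x)\ne h_{-z_+}(x)\}$, so that $\P(\Delta)\ge\pi/\kappa-\nu$. Pointwise, $b\,h_uh_{z_+}\ge\beta-2\cdot\one(h_{z_+}\ne h_u)$. By \eqref{eq:noise} and \eqref{eq:close},
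\[\err(h_{-z_+})-\err(h_{z_+})=\E[\one_\Delta\,y\,h_{z_+}]\ge\beta\Big(\frac\pi\kappa-\nu\Big)-\frac\beta{4\kappa}-2\nu\ge\frac{2\beta}\kappa .\]
By Hoeffding's inequality, the last step returns $z_+$ except with probability $e^{-2n_1\beta^2/\kappa^2}\le\delta/3$.

Every classifier $h$ has $\err(h)-\err(h_u)=\E[\one(h\ne h_u)(b-2\omega)]\ge-2\nu$. Hence the excess error of $h_{z_+}$ is at most $\epsilon/4+2\nu\le\epsilon$.

The algorithm requests at most $T+n_1$ labels, and \eqref{eq:count} bounds this number. Lemma~\ref{lem:time} bounds the time and the number of unlabeled examples.
\end{proof}

\section{Conclusions and future work}

Comparability of angle and disagreement is enough to learn sparse halfspaces efficiently, under noise, with the optimal number of labels. Several questions remain.
\begin{itemize}
\item Is it enough to assume \eqref{eq:angle} for $O(t)$-sparse vectors, and can the number of unlabeled examples be made polylogarithmic in $d$? Lemma~\ref{lem:filter} uses regularity in dense directions.
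\item The question of \citet{Z18} also names stable and subgaussian distributions. Our theorem covers rotation-invariant stable laws, but not general members of these families. What can be done for independent stable coordinates, whose natural geometry is not Euclidean?
\item What is the best dependence on $\kappa$ and $\delta$? We have not optimized either.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2016)]{ABHZ16} P.~Awasthi, M.-F. Balcan, N.~Haghtalab, and H.~Zhang. Learning and 1-bit compressed sensing under asymmetric noise. \emph{COLT}, 2016.
\bibitem[Awasthi et~al.(2017)]{ABL17} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem[Balcan and Long(2013)]{BL13} M.-F. Balcan and P.~M. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
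\bibitem[Balcan and Zhang(2017)]{BZ17} M.-F. Balcan and H.~Zhang. Sample and computationally efficient learning algorithms under $s$-concave distributions. \emph{NeurIPS}, 2017.
\bibitem[Baraniuk et~al.(2017)]{BFNPW17} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem[Boucheron et~al.(2005)]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
\bibitem[Catoni(2012)]{C12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.}, 2012.
\bibitem[Dalalyan and Tsybakov(2012)]{DT12} A.~Dalalyan and A.~Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. \emph{J. Comput. Syst. Sci.}, 2012.
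\bibitem[Depersin and Lecu\'e(2022)]{DL22} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 2022.
\bibitem[Diakonikolas et~al.(2020a)]{DKTZ20a} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. \emph{COLT}, 2020.
\bibitem[Diakonikolas et~al.(2020b)]{DKTZ20b} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.
\bibitem[Dirksen and Mendelson(2021)]{DM21} S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{J. Eur. Math. Soc.}, 2021.
\bibitem[Herbster and Warmuth(2001)]{HW01} M.~Herbster and M.~Warmuth. Tracking the best linear predictor. \emph{JMLR}, 2001.
\bibitem[Hopkins et~al.(2020)]{HLZ20} S.~Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}, 2020.
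\bibitem[Hsu and Sabato(2016)]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[Kulkarni et~al.(1993)]{KMT93} S.~Kulkarni, S.~Mitter, and J.~Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 1993.
\bibitem[Massart(2007)]{M07} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem[Maurey(1974)]{M74} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.
\bibitem[Sharma(2026)]{Sh26} D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\bibitem[Shen(2021)]{S21} J.~Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. \emph{ICML}, 2021.
\bibitem[Shen and Zhang(2021)]{SZ21} J.~Shen and C.~Zhang. Attribute-efficient learning of halfspaces with malicious noise: near-optimal label complexity and noise tolerance. \emph{ALT}, 2021.
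\bibitem[van Erven and Koolen(2016)]{EK16} T.~van Erven and W.~Koolen. MetaGrad: multiple learning rates in online learning. \emph{NeurIPS}, 2016.
\bibitem[Zhang(2018)]{Z18} C.~Zhang. Efficient active learning of sparse halfspaces. \emph{COLT}, 2018. arXiv:1805.02350.
\bibitem[Zhang and Chaudhuri(2014)]{ZC14} C.~Zhang and K.~Chaudhuri. Beyond disagreement-based agnostic active learning. \emph{NeurIPS}, 2014.
\bibitem[Zhang and Li(2021)]{ZL21} C.~Zhang and Y.~Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. \emph{COLT}, 2021.
\bibitem[Zhang et~al.(2020)]{ZSA20} C.~Zhang, J.~Shen, and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Choices of parameters}\label{app:params}

The basic scales are
\[K=2\kappa,\quad\gamma=\frac\beta{2000K^4},\quad\lambda=2^{-15}\gamma,\quad L=\Big\lceil\log_2\frac{4\kappa^2}\epsilon\Big\rceil,\quad\alpha=2^{-L},\quad\rho=\frac{\lambda\alpha}3 .\]
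For the query step, set
\[s_1=\frac\rho{50K^2},\qquad s_2=50K^2\rho,\qquad Z=500K^3\rho,\qquad\zeta=\gamma^2\rho,\qquad\nu_0=\frac\zeta3 .\]
Since $\nu_0=\Theta(\beta^3\epsilon/\kappa^{14})$, we can fix $\mu$ so that $\nu\le\nu_0$. Note that $\zeta\le\rho/(100K)$, $\rho\le\alpha/4$ and $\nu_0\le\alpha/2$. The sample sizes are determined by
\[\Lambda=t\ln\frac{2d}{t\rho}+2t+4L\ln3+25t\ln\frac3\delta,\qquad n_0=\Big\lceil\frac\Lambda{4L\lambda^2}\Big\rceil,\qquad T=4Ln_0,\]
\[n_1=\Big\lceil\frac{\kappa^2}{\beta^2}\ln\frac3\delta\Big\rceil,\qquad N=\Big\lceil\frac{C_0}{\nu_0}\Big(d\ln\frac1{\nu_0}+\ln\frac T\delta\Big)\Big\rceil,\]
where $C_0$ is a large numerical constant. Because $\epsilon\le\beta/2$, we have $1/\rho=O(\kappa^6/\epsilon^2)$. Therefore
\begin{equation}\label{eq:count}
T+n_1\le\frac\Lambda{\lambda^2}+4L+n_1=O\Big(\frac{\kappa^8t}{\beta^2}\ln\frac{\kappa d}{t\epsilon\delta}\Big).
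\end{equation}

\section{Moment bounds in the label query region}\label{app:query}

Fix a good pool $S$ and a unit vector $w$. We first read regularity as a tail estimate for $\xi$.

\begin{lemma}\label{lem:tails}
We have
\begin{align}
\P_S(|v\cdot\xi|>1)&\le2K\|v\|+\zeta&&\text{for all }v\in\R^d,\label{eq:up}\\
\P_S(|v\cdot\xi|\ge1)&\ge\|v\|/K-2\zeta&&\text{for all }v\perp w\text{ with }\|v\|\le1.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Since $\xi\perp w$, we may assume $v\perp w$ in both statements. Then $\theta(w+v,w-v)=2\arctan\|v\|$. If $|v\cdot\xi|>1$, then $|v\cdot x|>|w\cdot x|$, so $h_{w+v}(x)\ne h_{w-v}(x)$. This proves \eqref{eq:up}.

The nonzero points of $S$ in $w^\perp$ have total mass at most $\zeta$. To see this, take $v_0\perp w$ orthogonal to none of them. They all lie in the disagreement region of $w\pm sv_0$ for every $s>0$, and we let $s\to0$. Every other point with $h_{w+v}(x)\ne h_{w-v}(x)$ satisfies $|v\cdot\xi|\ge1$. Since $2\arctan\|v\|\ge\|v\|$ for $\|v\|\le1$, we obtain \eqref{eq:low}.
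\end{proof}

The exceptional set in \eqref{eq:up} depends on $v$. The next lemma finds one set of weights that works for all directions, with no loss in the dimension.

\begin{lemma}\label{lem:filter}
For $s\in\{s_1,s_2\}$ we have $\min_p\Phi_s(p)\le9Ks$. Weights with $\Phi_s(p)\le10Ks$ can be found in time $\poly(N,d,1/s)$.
\end{lemma}
\begin{proof}
Let $M$ range over positive semidefinite matrices of trace one. By the minimax theorem for bilinear functions on compact convex sets,
\[\min_p\Phi_s(p)=\max_M\min_p\E_S\big[1-p+p\,s^2\xi^\top M\xi\big]=\max_M\E_S\min(1,s^2\xi^\top M\xi).\]
Fix $M$ and draw $g\sim\mathcal N(0,M)$. Then $g\cdot\xi$ is a centered Gaussian with variance $\xi^\top M\xi$. A standard Gaussian $g_0$ has $\E\min(1,g_0^2)=1-\sqrt{2/(\pi e)}>\frac12$. Also $\min(1,aa')\ge\min(1,a)\min(1,a')$ for $a,a'\ge0$. Hence
\[\min(1,s^2\xi^\top M\xi)\le2\,\E_g\min\big(1,(sg\cdot\xi)^2\big).\]
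For each fixed $v$, \eqref{eq:up} gives
\[\E_S\min\big(1,(v\cdot\xi)^2\big)=\int_0^12r\,\P_S(|v\cdot\xi|>r)\,dr\le4K\|v\|+\zeta .\]
Take $v=sg$ and use $\E\|g\|\le1$. We get $\min_p\Phi_s(p)\le8Ks+2\zeta\le9Ks$, because $\zeta\le\rho/(100K)=Ks_1/2$.

For the computation, note that a minimizer satisfies $s^2p(x)\|\xi(x)\|^2/N\le9Ks$ for each $x$. So $p(x)\le Ks/2$ wherever $\|\xi(x)\|^2>18N/s^2$. Fixing $p=0$ at those points therefore raises the minimum by at most $Ks/2$. In the remaining variables $\Phi_s$ is convex and $\poly(N)$-Lipschitz, so projected subgradient descent reaches additive error $Ks/2$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
By Lemma~\ref{lem:filter}, the first step of Algorithm~\ref{alg:query} succeeds. It yields
\[\E_S[1-p_1]\le\frac\rho{5K},\quad\E_S[p_1\xi\xi^\top]\preceq\frac Z{\rho^2}I,\quad\E_S[1-p_2]\le Z,\quad\E_S[p_2\xi\xi^\top]\preceq\frac1{5K\rho}I .\]
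Since $q\le1-p_2$, we have $\E_Sq\le Z$, so the sampling probabilities sum to at most one. Since $q\le p_1$,
\[\E[GG^\top]=\frac{\rho^2}Z\,\E_S[q\,\xi\xi^\top]\preceq I .\]
Also $G\perp w$ because $\xi\perp w$.

We next show that $q$ retains enough mass in every direction. Fix a unit vector $v\perp w$ and let $A=\{x:|v\cdot\xi|\ge1/\rho\}$. Then $\E_S[p_2\one_A]\le\rho^2\E_S[p_2(v\cdot\xi)^2]\le\rho/(5K)$. Using $q\ge1-(1-p_1)-p_2$ and \eqref{eq:low} for $\rho v$,
\[\E_S[q\one_A]\ge\frac\rho K-2\zeta-\frac\rho{5K}-\frac\rho{5K}\ge\frac\rho{2K}.\]
Thus $\E_S[q|v\cdot\xi|]\ge1/(2K)$. Write $\sigma=\sigma(w,u)=\|u_\perp\|$. As $u\cdot\xi=u_\perp\cdot\xi$, it follows that
\begin{equation}\label{eq:signal}
\frac\rho Z\,\E_S\big[q\,|u\cdot\xi|\big]\ge\frac\sigma{1000K^4}=\frac{2\gamma\sigma}\beta .
\end{equation}

If $w\cdot x\ne0$, then $u\cdot x=|w\cdot x|\,(u\cdot\xi\pm u\cdot w)$. So $h_u(x)=\sign(u\cdot\xi)$ whenever $|u\cdot\xi|>1$. Consequently $h_u(x)(u\cdot\xi)\ge|u\cdot\xi|-2$ for all $x$, and \eqref{eq:noise} gives
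\begin{equation}\label{eq:point}
\E[y\mid x]\,(u\cdot\xi)\ge\beta|u\cdot\xi|-2-2\omega(x)|u\cdot\xi| .
\end{equation}
By Cauchy--Schwarz and the second moment bound,
\begin{equation}\label{eq:adv}
\frac\rho Z\,\E_S\big[q\,\omega\,|u\cdot\xi|\big]\le\sqrt{\frac{\E_S[q\omega^2]}Z}\,\sqrt{\E(G\cdot u_\perp)^2}\le\sqrt{\frac\zeta Z}\,\sigma\le\frac{\gamma\sigma}2 .
\end{equation}
Multiply \eqref{eq:point} by $\rho q/Z$ and average over $S$. By \eqref{eq:signal}, \eqref{eq:adv} and $\E_Sq\le Z$, we obtain $\E[G\cdot u]\ge2\gamma\sigma-2\rho-\gamma\sigma$.
\end{proof}

\section{Learning guarantee across epochs}\label{app:opt}

Rounding the entries of a $t$-sparse vector in the unit ball toward zero gives a $t$-sparse point of $\Gamma^d$ in the unit ball, at distance at most $\rho$. Let $a^*$ be the rounding of $u$.

\subsection{Implementation}

\begin{lemma}\label{lem:time}
The tilt and the vector $w_n$ exist in every round. Algorithm~\ref{alg:main} uses $\poly(d,\kappa,\frac1\epsilon,\ln\frac1\delta)$ time and unlabeled examples.
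\end{lemma}
\begin{proof}
There are at most $3^{4L}\le\alpha^{-7}$ experts. Each $f_i$ is a sum over coordinates, so each $\Pi_i$ remains a product distribution with full support. It is described by $d|\Gamma|$ numbers.

\emph{Tilt.} Write $\Pi^\tau\propto\Pi e^{-\tau f}$. The mean $\E_{\Pi^\tau}f$ is nonincreasing in $\tau$, with derivative at most $(\max f)^2$ in absolute value, and $\max f\le5d/\alpha^2$. Moreover,
\begin{equation}\label{eq:tilt}
\frac{d}{d\tau}\ln\Pi^\tau(a)=\E_{\Pi^\tau}f-f(a).
\end{equation}
The rounding $a$ of the center has $f(a)\le2$. So $\ln\Pi^\tau(a)$ grows at rate at least one while the mean exceeds $3$. The mean therefore reaches $3$ by $\tau=\ell$, where $\ell=\max_{a'}\ln(1/\Pi(a'))$. Bisection on $[0,\ell]$ finds a valid $\tau$ in $O(\ln(2+\ell d/\alpha))$ steps. A round increases $\ell$ to at most $\ell(1+\max f)+2d$, so $\ln\ell$ stays polynomially bounded.

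\emph{Query point.} The field $V$ is the gradient, on the unit sphere, of
\[F(w)=\sum_iW_i\arcsin\frac{w\cdot m_i}{\sqrt{r_i^2+\|m_i\|^2}}\in\Big[-\frac\pi2,\frac\pi2\Big].\]
Along a unit-speed great circle, $\phi=w\cdot m_i$ satisfies $\phi''=-\phi$ and $|\phi'|\le R_i$. The $i$th arcsine has second derivative $-(\phi/R_i)(1-\phi'^2/R_i^2)$. After the tilt, $\|m_i\|\le\|c_i\|+\sqrt3\,r_i\le3$, so $|F''|\le3/\alpha$. While $\|V(w)\|>\lambda$, a geodesic step of length $\alpha\lambda/3$ in the direction of $V(w)$ increases $F$ by at least $\alpha\lambda^2/6$. Thus $O(1/(\alpha\lambda^2))$ steps find $w_n$, using no labels.

Lemma~\ref{lem:filter} covers Algorithm~\ref{alg:query}; its subgradient method is stopped after the stated time whether or not the pool is good. The algorithm draws $NT+n_1$ examples. Since $1/\beta\le1/\epsilon$, all these quantities are polynomial in $d,\kappa,\frac1\epsilon,\ln\frac1\delta$.
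\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}

For the analysis only, we follow one line of descent among the experts, called the \emph{guide}. Its data are written $W,c,r,\Pi,m,R$, without an expert index. The first guide is the initial expert.

Put $\sigma_n=\sigma(w_n,u)$. Round $n$ is \emph{far} if $\sigma_n>r/36$, where $r$ is the guide's radius in that round. An epoch is \emph{successful} if $r>\alpha$ and fewer than half of its rounds are far. After a successful epoch, Lemma~\ref{lem:med} shows that one of $\pm z$ is within $r/4$ of $u$. The guide then passes to the child with that center and radius $r/2$. After any other epoch it passes to the child with unchanged center and radius. These choices depend only on $u$ and the past.

Since $\rho\le r/4$, induction over the epochs gives $\|a^*-c\|\le r$ at all times. In particular $f(a^*)\le2$ for the guide. After each tilt, $\E_\Pi f\le3$. Let $v_j$ be the variance of the guide's $j$th factor $\Pi_j$. Using $\|m-c\|\le\sqrt3\,r$, we obtain
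\begin{equation}\label{eq:inv}
\sum_jv_j\le3r^2,\qquad\E_\Pi\|a\|_0\le3t,\qquad\|m-a^*\|\le3r,\qquad\|m-u\|\le3r .
\end{equation}

Our potential is
\[\Psi=\ln W+\ln\Pi(a^*)\le0 .\]
In each factor of $\Pi^0$, the nonzero values have total relative weight at most $\frac{t\rho}d\sum_{l\ge1}e^{-l\rho}\le\frac td$. Also $\sqrt t\|a^*\|_1\le t$. So the initial potential is at least $-t\ln\frac{2d}{t\rho}-2t$. A split lowers $\Psi$ by $\ln3$. A tilt does not lower it: the mean of $f$ stays at least $2\ge f(a^*)$ along the tilt, and \eqref{eq:tilt} applies. Hence, if $X_n$ is the change in $\Psi$ in the update step of round $n$,
\begin{equation}\label{eq:budget}
\sum_{n=1}^TX_n\le t\ln\frac{2d}{t\rho}+2t+4L\ln3 .
\end{equation}
This one budget covers all epochs. The next lemma shows that far rounds use it up.

\begin{lemma}\label{lem:step}
Let $H=25t$. Conditionally on good pools and on the history before the query of round $n$,
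\[\E\,e^{-X_n/H}\le\exp\Big(-\frac{\lambda\gamma\sigma_n/R-21\lambda^2}H\Big).\]
\end{lemma}
\begin{proof}
We drop the index $n$. We use the following inequalities, valid for all real $z$:
\begin{equation}\label{eq:psi}
\psi(z)\ge z-z^2/4,\qquad e^{\psi(z)}\le1+z+z^2 .
\end{equation}

\emph{A second-order lower bound on $X$.} Since $G\perp w$, we have $\sum_iW_i\,G\cdot m_i/R_i=G\cdot V$, where $V=V(w)$. By \eqref{eq:psi}, the logarithm of the normalizer of the weights is at most
\[\lambda\,G\cdot V+\lambda^2\sum_iW_i(G\cdot m_i)^2/R_i^2 .\]
Since $m_j$ is the mean of $\Pi_j$, the logarithm of the normalizer of $\Pi_j$ is at most $\lambda^2G_j^2v_j/R^2$. Applying the first inequality of \eqref{eq:psi} to the multipliers of $W$ and of each $\Pi_j(a_j^*)$, we get $X\ge Y-Q$, where
\begin{align*}
Y&=\lambda\frac{G\cdot m}R-\lambda\,G\cdot V+\lambda\frac{G\cdot(a^*-m)}R=\lambda\,G\cdot\Big(\frac{a^*_\perp}R-V\Big),\\
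Q&=\lambda^2\Big[\frac{(G\cdot m)^2}{4R^2}+\sum_iW_i\frac{(G\cdot m_i)^2}{R_i^2}+\sum_j\frac{G_j^2}{R^2}\Big(v_j+\frac{(a_j^*-m_j)^2}4\Big)\Big].
\end{align*}

\emph{Moments of $Y$ and $Q$.} Lemma~\ref{lem:query} gives $\E(G\cdot m_i)^2\le\|(m_i)_\perp\|^2\le R_i^2$, as well as $\E G_j^2\le1$ and $\|\E G\|\le1$. With \eqref{eq:inv} and $R\ge r$, this yields
\[\E Q\le\lambda^2\big(\tfrac14+1+3+\tfrac94\big)=6.5\lambda^2 .\]
Next, $\|a^*_\perp\|\le\|m_\perp\|+3r\le4R$ and $\|V\|\le\lambda\le1$, so $\E Y^2\le25\lambda^2\le H\lambda^2$. Finally, $\E[G\cdot a^*]\ge\gamma\sigma-3\rho$ and $3\rho=\lambda\alpha\le\lambda R$, so
\[\E Y\ge\lambda\gamma\sigma/R-2\lambda^2 .\]

\emph{A deterministic lower bound on $X$.} Every multiplier lies in $[e^{-1},e]$. Hence $\ln W$ and each $\ln\Pi_j(a_j^*)$ fall by at most $2$. We use this for $W$ and for the at most $t$ coordinates with $a_j^*\ne0$. For the others, $\Pi_j(0)$ is divided by at most $1+(e^2-1)\Pi_j(a_j\ne0)$. By \eqref{eq:inv},
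\[X\ge-2-2t-(e^2-1)\,\E_\Pi\|a\|_0\ge-H .\]

The two lower bounds give $-X/H\le\psi((Q-Y)/H)$. The function $e^{\psi}$ is $e$-Lipschitz, so by \eqref{eq:psi},
\[e^{-X/H}\le e^{\psi(-Y/H)}+\frac{eQ}H\le1-\frac YH+\frac{Y^2}{H^2}+\frac{eQ}H .\]
Take expectations, and use $2+1+6.5e\le21$ and $1+z\le e^z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $R^{(n)}$ be the guide's value of $R$ in round $n$. By Lemma~\ref{lem:step},
\[\exp\Big(\frac1H\sum_{l\le n}\big(\lambda\gamma\sigma_l/R^{(l)}-21\lambda^2-X_l\big)\Big)\]
is a supermartingale starting at $1$. By Markov's inequality and \eqref{eq:budget}, with probability at least $1-\delta/3$,
\[\lambda\gamma\sum_{n=1}^T\frac{\sigma_n}{R^{(n)}}\le21\lambda^2T+\sum_{n=1}^TX_n+H\ln\frac3\delta\le21\lambda^2T+\Lambda\le22\lambda^2T .\]
By \eqref{eq:inv}, $R^{(n)}\le r+\|m_\perp\|\le\sigma_n+4r$. In a far round this is at most $145\sigma_n$. So the number of far rounds is at most $145\cdot22\cdot2^{-15}\,T<T/10$.

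A round with $\sigma_n>\alpha/36$ is of one of three kinds.
\begin{enumerate}
\item It lies in a successful epoch. There are at most $L$ such epochs, containing at most $T/4$ rounds.
\item It lies in an unsuccessful epoch with $r>\alpha$. At least half the rounds of such an epoch are far.
\item It lies in an epoch with $r=\alpha$. Then the round itself is far.
\end{enumerate}
The last two kinds together number at most twice the far rounds. The total is at most $T/4+T/5<T/2$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We use the relative deviation bounds of Vapnik and Chervonenkis \citep[see][Section~5]{BBL05} in the following form. For a class of sets of VC dimension $d'$, a sample $S$ of size at least $C\nu_0^{-1}(d'\ln\frac1{\nu_0}+\ln\frac1{\delta'})$ satisfies, with probability $1-\delta'$,
\[\tfrac12\P(A)-\nu_0\le\P_S(A)\le2\P(A)+\nu_0\quad\text{for all $A$ in the class.}\]
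Disagreement regions of pairs of halfspaces have VC dimension $O(d)$. So each pool is $(2\kappa,3\nu_0)$-regular except with probability $\delta/(6T)$. The Chernoff bound gives $\E_S\,\omega\le3\nu_0$ except with probability $\delta/(6T)$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:med}]
The $\sigma$-ball of radius $2s$ around any member of the given majority contains that majority. So the ball of radius $2s$ around the median $\bar w$ also contains more than half of the list. The two majorities intersect, which gives $\sigma(\bar w,u)\le3s$. Replace $\bar w$ by $-\bar w$ if necessary, so that $\theta(\bar w,u)\le\pi/2$. Then $\|\bar w-u\|\le\sqrt2\,\sigma(\bar w,u)$. Since $u$ is $t$-sparse, $\|\HT_t(\bar w)-\bar w\|\le\|u-\bar w\|$. Hence $\|\HT_t(\bar w)-u\|\le6\sqrt2\,s\le9s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
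(a) In a plane containing $w$ and $w'$, the disagreement region consists of two sectors of angle $\theta(w,w')$. Integrate in polar coordinates.

(b) Below, $c,c',C$ denote positive numerical constants. The density is $(-\frac1{d+3})$-concave. By the Borell--Brascamp--Lieb inequality, integrating $l$ variables out of an $s$-concave density with $s>-1/l$ leaves an $\frac s{1+ls}$-concave density \citep[see][]{BZ17}. So each planar marginal is isotropic with density $f=U^{-5}$, where $U:\R^2\to[0,\infty]$ is convex. By (a), it suffices to prove
\[c\,\one(\|z\|<c)\le f(z)\le C(1+\|z\|)^{-5}.\]

We have $U\le M$ on some triangle $\Delta$, for some finite $M$. If $U(z)\le h$ with $h\in(0,1]$, then $U\le(1+M)h$ on $(1-h)z+h\Delta$. This forces $h^2\,\mathrm{area}(\Delta)\,((1+M)h)^{-5}\le1$. Hence $U_0=\inf U>0$. Pick $z_0$ with $U(z_0)<2U_0$. The convex set $\{U\le3U_0\}$ has finite area and contains $(1-h)z_0+h\Delta$ for small $h$, so it is bounded and has interior points. By John's theorem, in suitable affine coordinates it contains the open unit disc and lies in the closed disc of radius $2$.

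In these coordinates $U>3U_0$ on the circle of radius $5$ about $z_0$. Convexity then gives $U(z)\ge U_0\max(1,\|z-z_0\|/5)$. So the density is proportional to a function between $3^{-5}\one(\|z\|<1)$ and $C(1+\|z\|)^{-5}$. Its normalizing constant and the eigenvalues of its covariance are therefore $\Theta(1)$, and its mean is $O(1)$. Since $f$ is isotropic, the change of coordinates has singular values $\Theta(1)$ and shift $O(1)$. This proves the upper bound on $f$.

By the upper bound, each one-dimensional marginal $X=v\cdot z$, with $\|v\|=1$, has density at most $C$. Hence $\E X_+=\frac12\E|X|\ge c$. As $\E X^2=1$, the Paley--Zygmund inequality gives $\P(X\ge c')\ge c'$. The upper bound also shows that the convex set $\{f\ge c\}$ has probability greater than $1-c'$ when $c$ is small enough. This set thus meets every halfplane $\{v\cdot z\ge c'\}$. By separation, it contains the open disc of radius $c'$.

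(c) Let $w$ move along a great circle with unit velocity $v\perp w$. The direction of $Aw$ moves monotonically along a great circle, at speed $\mathrm{dist}(Av,\R Aw)/\|Aw\|$. We have $\|Aw\|\|A^{-1}w\|\ge1$. Also $A^{-1}v$ is orthogonal to $Aw$ and has inner product $1$ with $Av$. So the speed lies between
\[\frac1{\|A^{-1}v\|\,\|Aw\|}\qquad\text{and}\qquad\|Av\|\,\|A^{-1}w\| .\]
By Cauchy--Schwarz and Jensen's inequality, its expectation lies in $[1/M,M]$. Integrating along the arc gives $\theta(w,w')/M\le\E\,\theta(Aw,Aw')\le M\theta(w,w')$. Since $h_w(Ax)=h_{Aw}(x)$, the claim follows by conditioning on $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\epsilon'=3\kappa\epsilon/\beta\le3\sqrt{c\epsilon}$. On a fixed support of size $t$, a volume argument gives $\exp(\Omega(t\ln\frac1\epsilon))$ unit vectors with pairwise angles at least $\epsilon'$. For $d\ge8t$, the sparse Varshamov--Gilbert bound \citep[Lemma~4.10]{M07} gives $\exp(\Omega(t\ln\frac dt))$ unit vectors that are $t$-sparse and have pairwise angles $\Omega(1)$. The larger of the two families, $\mathcal U$, satisfies $\ln|\mathcal U|=\Omega(t\ln\frac d{t\epsilon})$. Any two of its halfspaces disagree with probability at least $3\epsilon/\beta$.

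Draw $u$ uniformly from $\mathcal U$, and flip each label with probability exactly $\eta$. The excess error of a classifier $h$ is then $\beta\,\P(h\ne h_u)$, so excess error $\epsilon$ identifies $u$. Unlabeled examples are independent of $u$. Each label passes through a binary symmetric channel, whose capacity is at most $\beta^2$ nats. By Fano's inequality, success with probability $\frac12$ from $n$ labels requires $n\beta^2\ge\frac12\ln|\mathcal U|-\ln2$.
\end{proof}

\end{document}
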